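# A short proof of the global convergence of the MRMIL methods for solvable systems of continuous monotone equations

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of Fang's convergence theorem for the derivative-free projection methods MRMIL1, MRMIL2 and MRMIL3. For a continuous monotone system in $\mathbb R^n$ that has a solution, every infinite sequence of iterates converges to a solution. The Lipschitz condition of the original theorem is not needed. The proof rests on one observation: along a subsequence converging to a point that is not a solution, the search directions would converge to the negative residual, and the line search rules this out. No upper estimate for the directions or lower estimate for the steplengths is required.

**Keywords:** Monotone equations; Hyperplane projection method; RMIL conjugate gradient method; Derivative-free line search; Global convergence

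## 1 Introduction

This paper concerns the system

$$F(x)=0, \tag{1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is continuous and monotone, that is, $(F(x)-F(y))^T(x-y)\ge 0$ for every pair of points $x,y$.

Solodov and Svaiter [12] introduced the hyperplane projection method for (1). Zhang and Zhou [13] used it with spectral gradient directions, and Cheng [1] with PRP directions. Starting from the RMIL formula of Rivaie *et al.* [11], Fang [2] constructed three directions, called MRMIL1, MRMIL2 and MRMIL3. His main result [2, Theorem 3.4] states that, if $F$ is also Lipschitz continuous and (1) has a solution, then $\liminf_{k\to\infty}\|F(x_k)\|=0$ and the iterates $x_k$ converge to a solution. His proof bounds the directions in three separate cases, derives an explicit lower bound for the steplengths, and then argues by contradiction.

Shorter arguments are known for related methods, and some of them avoid Lipschitz continuity. Feng *et al.* [3] proved a result of this kind for a family of conjugate gradient methods. Gonçalves and Menezes [5] and Ou and Li [9] developed general frameworks. The shortest proofs known to us follow the pattern of [12] and appear, for example, in Jin *et al.* [7, Theorem 4.1] and Hamiss *et al.* [6, Theorems 1 and 2]. They need the directions $d_k$ to be bounded. They then either estimate a rejected steplength by the Lipschitz condition, or extract a limit of the pairs $(x_k,d_k)$ and compare the limits of the descent and line search inequalities. This gives $\liminf_{k\to\infty}\|F(x_k)\|=0$, after which a suitable accumulation point is selected.

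For the MRMIL methods, the bound on the directions and the second selection can both be dropped. Every term of $d_k+F(x_k)$ contains the factor $F(x_k)-F(x_{k-1})$, and consecutive iterates approach each other. So if a subsequence of iterates converges to $\bar x$ with $F(\bar x)\ne0$, the corresponding directions converge to $-F(\bar x)$. One passage to the limit in the line search then gives a contradiction. This treats the three methods together, and it proves Fang's theorem for every continuous monotone $F$ that has a zero.

The tendency of PRP type directions to return to the negative gradient after a short step was observed by Powell [10]. It underlies Property (∗) of Gilbert and Nocedal [4]; see also Zhou [14]. The projection inequality and the passage to the limit at a rejected steplength are due to Solodov and Svaiter [12]. Our contribution is to use the restart effect to identify the limit of the directions, in place of the estimates described above. All facts that we use are proved below.

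Section 2 recalls the methods and checks that they are well defined. Section 3 contains the convergence proof. Section 4 extends it to the steplength rule of Fang's experiments, and Sect. 5 concludes. Throughout, $\|\cdot\|$ is the Euclidean norm and $F_k=F(x_k)$.

## 2 Algorithm

We first write the three directions of [2] in a common form. Fix $0<\gamma<1$ and let $d_0=-F_0$. For $k\ge1$, put

$$q_k=\frac{F_k-F_{k-1}}{\|d_{k-1}\|},\qquad e_k=\frac{d_{k-1}}{\|d_{k-1}\|}.$$

Formulas (13), (15) and (17) of [2] then read

$$d_k=-F_k+(F_k^Tq_k)\,e_k-\frac{w_k}{4\gamma},\qquad
w_k=\begin{cases}
(F_k^Tq_k)^2\,F_k/\|F_k\|^2 & \text{(MRMIL1)},\\[2pt]
(F_k^Te_k)^2\|q_k\|^2\,F_k/\|F_k\|^2 & \text{(MRMIL2)},\\[2pt]
(F_k^Tq_k)\,q_k & \text{(MRMIL3)}.
\end{cases} \tag{2}$$

**Algorithm 1** (MRMIL [2])

*Step 0:* Fix one of the three directions, a point $x_0\in\mathbb R^n$, and constants $\sigma>0$, $s>0$, $0<\rho<1$ and $\epsilon\ge0$. Put $k=0$.

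*Step 1:* Stop if $\|F_k\|\le\epsilon$. Otherwise compute $d_k$.

*Step 2:* Let $\alpha_k$ be the largest $\alpha\in\{s,\rho s,\rho^2s,\dots\}$ for which

$$-F(x_k+\alpha d_k)^Td_k\ \ge\ \sigma\alpha\,\|F(x_k+\alpha d_k)\|\,\|d_k\|^2, \tag{3}$$

and put $z_k=x_k+\alpha_kd_k$.

*Step 3:* Stop if $\|F(z_k)\|\le\epsilon$. Otherwise put

$$x_{k+1}=x_k-t_ku_k,\qquad\text{where}\quad u_k=\frac{F(z_k)}{\|F(z_k)\|},\quad t_k=u_k^T(x_k-z_k). \tag{4}$$

*Step 4:* Increase $k$ by one and return to Step 1.

We allow $\epsilon=0$ and omit the iteration limit of [2], which only truncates the sequence.

The directions satisfy the sufficient descent condition of [2], and one computation verifies it for all three. For $k\ge1$, let $b=(F_k^Tq_k)(F_k^Te_k)$. The number $F_k^Tw_k$ equals either $(F_k^Tq_k)^2$ or $(F_k^Te_k)^2\|q_k\|^2$. In both cases the Cauchy–Schwarz inequality gives $b^2\le\|F_k\|^2F_k^Tw_k$. Hence

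$$b\le\gamma\|F_k\|^2+\frac{b^2}{4\gamma\|F_k\|^2}\le\gamma\|F_k\|^2+\frac{F_k^Tw_k}{4\gamma}.$$

Multiplying (2) by $F_k^T$, we obtain

$$-F_k^Td_k\ge(1-\gamma)\|F_k\|^2,\qquad\text{and so}\qquad \|d_k\|\ge(1-\gamma)\|F_k\|. \tag{5}$$

These inequalities also hold for $k=0$. Thus $d_k\neq0$ whenever it is computed, and (2) is well defined by induction. As $\alpha\downarrow0$, the left side of (3) tends to $-F_k^Td_k>0$ and the right side tends to $0$. So Step 2 ends after finitely many trials.

## 3 Convergence analysis

We use only the following assumption.

**Assumption 3.1** The mapping $F:\mathbb R^n\to\mathbb R^n$ is continuous and monotone, and (1) has a solution.

The first result is the projection inequality of [12].

**Lemma 3.1** *Let Assumption 3.1 hold, and let Algorithm 1 generate an infinite sequence $\{x_k\}$. Then $\|x_k-x^*\|$ is nonincreasing for every solution $x^*$ of (1), and*

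$$x_{k+1}-x_k\to0,\qquad \alpha_kd_k\to0. \tag{6}$$

*Proof* By (3) and (4),

$$t_k=-\alpha_ku_k^Td_k\ge\sigma\|\alpha_kd_k\|^2. \tag{7}$$

Monotonicity and $F(x^*)=0$ give $u_k^T(z_k-x^*)\ge0$, that is, $u_k^T(x_k-x^*)\ge t_k$. Therefore

$$\|x_{k+1}-x^*\|^2=\|x_k-x^*\|^2-2t_k\,u_k^T(x_k-x^*)+t_k^2\le\|x_k-x^*\|^2-t_k^2 .$$

This proves the first claim and shows that $\sum_k t_k^2<\infty$. Hence $t_k\to0$, and (6) follows from (4) and (7). □

**Theorem 3.2** *Let Assumption 3.1 hold, and let Algorithm 1, with the MRMIL1, MRMIL2 or MRMIL3 direction, generate an infinite sequence $\{x_k\}$. Then $\{x_k\}$ converges to a solution of (1). In particular, $\lim_{k\to\infty}\|F_k\|=0$.*

*Proof* By Lemma 3.1 the iterates are bounded, so $x_k\to\bar x$ along some infinite index set $K$. Suppose that $v=F(\bar x)\ne0$. All limits in the next two paragraphs are taken along $K$.

By (6), $x_{k-1}\to\bar x$ as well, so both $F_k$ and $F_{k-1}$ tend to $v$. By (5), $\|d_{k-1}\|$ stays away from zero, and hence $q_k\to0$. Since $\|e_k\|=1$, formula (2) gives

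$$d_k\to-v. \tag{8}$$

Now (6) and (8) force $\alpha_k\to0$. For large $k\in K$ we thus have $\alpha_k<s$, so the trial value $\alpha=\alpha_k/\rho$ was rejected in Step 2. But at this value $x_k+\alpha d_k\to\bar x$, so the left side of (3) tends to $\|v\|^2>0$ while the right side tends to $0$. The value is therefore accepted for large $k\in K$, a contradiction.

Thus $F(\bar x)=0$. By Lemma 3.1, $\|x_k-\bar x\|$ is nonincreasing, and it tends to zero along $K$. So the whole sequence converges to $\bar x$, and $F_k\to0$ by continuity. □

Theorem 3.2 contains [2, Theorem 3.4], since a Lipschitz mapping is continuous. It also shows that, under Assumption 3.1, the algorithm stops after finitely many iterations when $\epsilon>0$. When $\epsilon=0$, it can stop only at an exact solution.

**Remark 3.3** Two steps in [2] need repair, and neither is used here. Inequality (22) there asserts that $F$ is bounded on $\mathbb R^n$, which fails for $F(x)=x$. The limit $\alpha_k\|d_k\|\to0$ in (41) there is deduced from $\|x_{k+1}-x_k\|\le\alpha_k\|d_k\|$, whereas a lower bound for $\|x_{k+1}-x_k\|$ is required. Our inequality (7) is such a bound.

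## 4 The steplength in the numerical experiments

We report no new computations, since the methods are unchanged. However, the experiments in [2, Sect. 4] do not use the constant initial steplength assumed in the theorem. They start the line search at

$$s_k=\frac{|F_k^Td_k|}{D_k},\qquad D_k=\frac{|(F(x_k+hd_k)-F_k)^Td_k|}{h}, \tag{9}$$

with $h=10^{-8}$. We complete this rule by setting $s_k=s$ when $D_k=0$. The proof above needs no upper bound on the steplengths, and it covers this rule too.

**Corollary 4.1** *Let Assumption 3.1 hold and fix $h>0$. Theorem 3.2 remains true when $s$ is replaced by $s_k$ in Step 2 of Algorithm 1.*

*Proof* By (5), $s_k>0$, so Step 2 is well defined. The constant $s$ entered the proof of Theorem 3.2 only through the inequality $\alpha_k<s$ for large $k\in K$. By (8) and continuity, along $K$ we have $|F_k^Td_k|\to\|v\|^2>0$, while $D_k$ has a finite limit. Hence $s_k$ stays away from zero along $K$. Since $\alpha_k\to0$ along $K$, we get $\alpha_k<s_k$ for large $k\in K$, and the rest of the proof is unchanged. □

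The weaker assumption is also relevant to those experiments. Test problem 6 of [2], taken from [15], is $F(x)=Ax+(e^{x_i}-1)_{i=1}^n$ with $A$ positive definite. This mapping is continuous and monotone and vanishes at $0$, but it is not Lipschitz continuous on $\mathbb R^n$. Other test problems in [2] come from [8], among other sources, and our results apply to any of them that satisfies Assumption 3.1.

## 5 Conclusion

The three MRMIL methods converge for every solvable continuous monotone system in $\mathbb R^n$. Beyond the descent condition and the projection inequality, the proof needs only the limit (8) along one subsequence. The argument relies on the form (2) of the directions, so it does not replace the general frameworks cited in Sect. 1. Like the original theorem, it gives no rate of convergence.
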